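# A sharp trade-off between gain, energy and operating range for redesigned predefined-time controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldana-López, Seeber, Haimovich and Gómez-Gutiérrez redesign fixed-time controllers for a chain of $n$ integrators using a bounded time-varying gain and a parameter $\rho\in[0,n]$, and show that this can save control energy. We determine how far the saving can go. Let $K$ be the ratio of the final gain to the initial gain. Let $\Lambda$ be the widest ratio of initial magnitudes over which the disturbance-free energy can be kept within a factor $C>1$ of the minimum. Optimizing over all admissible auxiliary controllers, we prove that $\Lambda=K^{n-\rho+\lambda_n(C)+o(1)}$ as $K\to\infty$, where $\lambda_n(C)$ is given by an explicit Blaschke product. This holds for every $C$ except, when $n\ge2$, one threshold at which the exponent jumps. Autonomous controllers satisfy $\ln\Lambda\le 2n^2C+O(1+\ln C)$. Finally, with a gain that is frozen shortly before the deadline, $\Lambda$ can grow exponentially in $K$.

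## 1 Introduction

A predefined-time controller brings every initial state to the origin before a deadline chosen by the user. Meeting a deadline takes energy, and the minimum-energy input is the natural benchmark.

Autonomous fixed-time controllers [12] meet the deadline through superlinear growth, which is expensive for large states. Prescribed-time controllers [17] use a gain that diverges at the deadline. They include the minimum-energy feedback, but they are fragile under measurement noise [3].

Aldana-López et al. [2] proposed a compromise, in which an autonomous auxiliary controller is combined with a growing but bounded gain. For a single integrator, they prove that a singular gain attains the minimum energy. Under a monotonicity assumption, they also prove that for each nonzero initial state some bounded gain improves on a given autonomous controller [2, Propositions 1 and 2]. For the double integrator they show a saving by simulation. They do not determine how close a single controller can stay to the minimum.

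The closest converse results that we know are those of Abdel Aal et al. [1]. They bound accuracy and arrival time in terms of an integrated gain, and they list limits on input energy as an open question.

In this paper, we ask for an energy within a factor $C$ of the minimum, in every direction and over a range $\Lambda$ of initial magnitudes. For the design of [2] with gain ratio $K$, we find the exact exponent with which the best $\Lambda$ grows in $K$. The result covers every order, every $\rho$, and every $C>1$ except at most one threshold. The converse allows discontinuous auxiliary controllers. The matching construction is globally predefined-time stable under bounded disturbances, for all Filippov solutions. We then show that another gain profile improves this polynomial law to an exponential one.

As in the two propositions of [2], energy is evaluated without disturbance. The number $K$ refers only to the time-varying gain, and the slope of the auxiliary controller is unrestricted.

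Section 2 motivates the exponent, and Section 3 states the problem. Section 4 proves the converse bounds. Section 5 contains the main result and the exponential improvement. Technical lemmas are in the Appendix.

**Notation.** $J$ is the $n\times n$ upper shift matrix, $b=[0,\dots,0,1]^T$, and $D=\operatorname{diag}(-\rho,1-\rho,\dots,n-1-\rho)$. We write $\mathbb R_+=[0,\infty)$ and $S$ for the unit sphere. A prime denotes $d/d\tau$.

## 2 Motivating Example

Consider $\dot x=u$ with $u=-gx/(1-t)$ and $g\ge1$. The solution is $x_0(1-t)^g$, and its energy on $[0,1]$ is $g^2/(2g-1)$ times the minimum. A factor $C$ therefore allows $g=C+\sqrt{C^2-C}$. When the gain $1/(1-t)$ reaches $K$, the state has shrunk by $K^g$. This suggests a range of about $K^g$, and we will see that no nonlinear auxiliary controller improves this exponent when $\rho=0$.

For $n$ integrators, the minimum-energy inputs are the polynomials of degree below $n$. By Müntz's distance formula [5], the input $(1-t)^\lambda$ spends $1/(1-B(\lambda)^2)$ times the minimum, where

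$$B(\lambda)=\prod_{j=0}^{n-1}\frac{\lambda-j}{\lambda+j+1}.$$

Two difficulties appear for $n\ge2$:

- The function $|B|$ has humps between its zeros, so a fast decay can be affordable while a slower one is not.
- The input $(1-t)^\lambda$ serves only one line of initial states, whereas a feedback must serve all of them.

## 3 Preliminaries and Problem Statement

### 3.1 Redesigned controllers

Consider $\dot x=Jx+b(u+d(t))$ with $|d|\le\Delta$ and a deadline $T_c$. After constants and linear terms are absorbed into one function $F$, the bounded-gain controllers of [2, Theorem 1] read

$$u=\kappa(t)^{n-\rho}F\big(\kappa(t)^{-D}x\big),\tag{1}$$

$$\kappa(t)=\frac1{1-\alpha t},\qquad \alpha=\frac{1-1/K}{T_c},\qquad t\in[0,T_c).\tag{2}$$

Here $K=\kappa(T_c)/\kappa(0)$ is the *gain ratio*, and $K=1$ gives the autonomous controllers. With $y=\kappa^{-D}x$ and $d\tau=\kappa\,dt$, the closed loop becomes

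$$y'=(J-\alpha D)y+b\,(F(y)+\pi),\qquad \pi=\kappa^{\rho-n}d.\tag{3}$$

The deadline corresponds to $\tau=T_f:=T_cK\ln K/(K-1)$, with $T_f=T_c$ if $K=1$.

**Definition 1.** A measurable, locally bounded $F$ is *admissible* if, for all $|\pi(\tau)|\le\Delta e^{-\alpha(n-\rho)\tau}$, the origin of (3) is stable and every Filippov solution vanishes for $\tau\ge T_f$.

Passing to controller canonical form turns this into the admissibility of [2].

### 3.2 Problem Statement

Let $E(x_0)$ be the supremum of $\int_0^{T_c}u^2dt$ over the solutions from $x_0$ with $d=0$. In sliding modes, $u=\dot x_n$ is the equivalent control. The minimum over all inputs that meet the deadline is

$$E^*(x_0)=x_0^TW(T_c)^{-1}x_0,\qquad W(T)=\int_0^Te^{-Jt}bb^Te^{-J^Tt}\,dt .$$

**Definition 2.** A controller is *$C$-efficient over a range $\Lambda$* if, for some $a>0$, the inequality $E\le CE^*$ holds on the *shell* $\{x: a\le\sqrt{E^*(x)}\le\Lambda a\}$. We denote by $\Lambda(C,K)$ the supremum of such $\Lambda$ over all admissible $F$ in (1)–(2), and set it to $1$ if there is none.

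Our problem is to find the growth of $\Lambda(C,K)$. The answer involves

$$\lambda_n(C)=\inf\{\lambda>0:\ B(\lambda)^2>1-1/C\},\qquad C_n=\Big(1-\max_{[0,n-1]}B^2\Big)^{-1}.$$

Note that $C_1=1$. By Lemma 1, $\lambda_n$ is continuous away from $C_n$. Moreover, $\lambda_n(C)<1/2$ for $C<C_n$, and $\lambda_n(C)>n-1$ for $C>C_n$.

Put $q=n-\rho-\frac12$. Along a solution of (3) with $\pi=0$, write $F$ for the applied control. Since (3) is autonomous, every shift of a solution is a solution. Hence

$$E^*(y(\tau))\le\mathcal E(\tau):=\int_\tau^\infty e^{2q\alpha(s-\tau)}F^2\,ds\le E(y(\tau)).\tag{4}$$

### 3.3 Energy coordinates

The scaling $t\mapsto\omega t$, $x_i\mapsto\omega^{n-i+1}x_i$ leaves the problem unchanged. Unless stated otherwise, we choose the time unit so that $\alpha=1$. Then $T_c=1-1/K$ and $T_f=\ln K$.

Let $P=W(1)^{-1}$ and $V(x)=x^TPx$. Then $V\le E^*\le(1+o(1))V$ as $K\to\infty$. For $\pi=0$, the variables $\xi=e^{q\tau}y$ and $w=e^{q\tau}F$ satisfy

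$$\xi'=A\xi+bw,\qquad A=J+\operatorname{diag}(n-\tfrac12,\dots,\tfrac12),\qquad u^2dt=w^2d\tau.\tag{5}$$

With $g=e^{-J}b$ and $W=W(1)$, integration gives $JW+WJ^T=bb^T-gg^T$ and $W_{ij}=g_ig_j/(2n-i-j+1)$. Thus $AW+WA^T=bb^T$, that is, $A^TP+PA=Pbb^TP$. It follows that $b^TPb=2\operatorname{tr}A=n^2$, that $A-bb^TP$ is similar to $-A^T$, and that

$$V(\xi)'=\tilde w^2-w^2,\qquad \tilde w:=w+b^TP\xi.\tag{6}$$

For $\operatorname{Re}\lambda>-\frac12$, let $m(\lambda)=-(A+(\lambda+\frac12)I)^{-1}b$. Then $w=e^{-(\lambda+1/2)\tau}$ and $\xi=w\,m(\lambda)$ solve (5). The determinant formula for a rank-one update and (6) give

$$1+b^TPm(\lambda)=B(\lambda),\qquad (2\lambda+1)V(m(\lambda))=1-B(\lambda)^2,\tag{7}$$

the second identity being for real $\lambda$.

We call $\lambda$ an *exponent* of a linear feedback if $-(\lambda+\frac12)$ is a closed-loop eigenvalue in (5). Its eigenvector is $m(\lambda)$, along which $y$ decays at rate $n-\rho+\lambda$.

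## 4 Limits on the efficient range

The first bound holds for every gain ratio, including the autonomous case.

**Proposition 1.** *There is $L_n$, depending only on $n$, such that for all $\rho\in[0,n]$, $C>1$ and $K\ge1$,*

$$\ln\Lambda(C,K)\le(2n^2C+L_n)\frac{K\ln K}{K-1}+\frac12\ln C,$$

*where the fraction equals $1$ for $K=1$.*

*Proof.* Take $T_c=1$, so that $E^*=V$ and $\alpha\in[0,1)$. Put $r=\sqrt{V(y)}$. Let $L$ bound the operator norm of $J-\alpha D$ with respect to $\sqrt V$, for all $\alpha$ and $\rho$.

In the shell, (4) and $q\ge-\frac12$ give $(\ln\mathcal E)'\le1-F^2/(Cr^2)$. Since $V(b)=n^2$,

$$-(\ln r)'\le L+\frac{n|F|}{r}\le L+n^2C+\frac{F^2}{4Cr^2}\le L+n^2C+\frac14-\frac14(\ln\mathcal E)'.$$

A solution from the outer boundary contains an arc that crosses the shell inwards within time $T_f$. Integrating over this arc yields

$$\ln\Lambda\le(L+n^2C+\tfrac14)T_f+\tfrac14\ln(C\Lambda^2),$$

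which is the claim. ∎

In particular, $E/E^*$ is unbounded for every admissible controller (1)–(2).

For the exact exponent we use quadratic forms that may be indefinite, as in dominance theory [8]. They come from the strict Kalman–Yakubovich–Popov (KYP) lemma [14], which states the following. Suppose that $\tilde A$ has no imaginary eigenvalue, and that the Hermitian extension of a real quadratic form $Q(\xi,w)$ is positive at $((i\omega I-\tilde A)^{-1}b,1)$ for all $\omega\in\mathbb R\cup\{\infty\}$. Then $Q(\xi,w)+2\xi^TM(\tilde A\xi+bw)$ is positive definite for some symmetric $M$.

**Proposition 2.** *Let $\rho\in[0,n]$, $C>1$ and $C\ne C_n$. Then*

$$\limsup_{K\to\infty}\frac{\ln\Lambda(C,K)}{\ln K}\le n-\rho+\lambda_n(C).$$

*Proof.* Fix $\mu>\lambda_n(C)$ with $B(\mu)^2>1-1/C$, and with $\mu<\frac12$ if $C<C_n$. Such $\mu$ exist arbitrarily close to $\lambda_n(C)$. Put $\gamma=n-\rho+\mu$, and choose $\bar C>C$ with $c^2:=1-1/\bar C<B(\mu)^2$.

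We show that $\Lambda=O(K^\gamma)$. All implied constants are independent of $K$, $F$ and $a$.

*Step 1: a monotone quantity.* For large $K$ we have $CE^*\le\bar CV$. Define

$$\Sigma=V(\xi)-\bar C^{-1}\int_\tau^\infty w^2ds.$$

By (6), $\Sigma'=\tilde w^2-c^2w^2$. By (4), $0\le\Sigma\le c^2V(\xi)$ while $y$ is in the shell.

Let $\nu>-\frac12$ satisfy $B(\nu)^2>c^2$, and put $\tilde A=A+(\nu+\frac12)I$. Then $(i\omega I-\tilde A)^{-1}b=m(\nu-i\omega)$. By (7) and Lemma 1(a), the KYP lemma applies to $\tilde w^2-c^2w^2$. It gives $M$ such that

$$\tilde w^2-c^2w^2+2\xi^TM(\tilde A\xi+bw)>0\quad\text{for }(\xi,w)\ne0.\tag{8}$$

Put $H=\Sigma+\xi^TM\xi$. Then $H'+(2\nu+1)H\ge(2\nu+1)\Sigma$, so

$$e^{(2\nu+1)\tau}H\ \text{ is nondecreasing along arcs in the shell.}\tag{9}$$

Setting $\tilde w=0$ in (8) gives, for $\xi\ne0$,

$$2\xi^TMA_\nu\xi>c^2(b^TP\xi)^2,\qquad A_\nu:=\tilde A-bb^TP.\tag{10}$$

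The eigenvalues of $A_\nu$ are $\nu-j$, with eigenvectors $m(j)$, for $j=0,\dots,n-1$.

*Step 2: the case $C>C_n$.* Take $\nu=\mu>n-1$. All eigenvalues of $A_\nu$ are positive, so (10) gives $M\succ0$. Thus $H$ is comparable with $V(\xi)$ in the shell. By (9), along any arc in the shell,

$$|y(\tau_1)|=O\big(e^{\gamma(\tau_2-\tau_1)}|y(\tau_2)|\big)\qquad(\tau_1\le\tau_2).\tag{11}$$

Some arc crosses the shell inwards within time $\ln K$. Hence $\Lambda=O(K^\gamma)$.

*Step 3: the case $C<C_n$.* Consider a solution that starts on the ray $\mathbb R_+m(0)$, for as long as it stays in the shell.

Take first $\nu=\mu$. For small $\varepsilon>0$, the matrix $M-\varepsilon P$ also satisfies (8). By (10), its quadratic form is positive at $m(0)$. Applying (9) to this matrix shows that $H\ge\varepsilon V(\xi)$ persists. So (11) holds along this solution.

Take next $\nu=-\mu$, which is allowed because $|B(-\mu)|\ge|B(\mu)|$. Now $A_\nu$ is Hurwitz, and

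$$2\xi^TPA_\nu\xi=(2\nu+1)V(\xi)-(b^TP\xi)^2.$$

Adding $c^2$ times this identity to (10) gives $M+c^2P\prec0$. Thus $-H$ is comparable with $V(\xi)$, and (9) yields

$$|y(\tau_2)|=O\big(e^{(\mu-n+\rho)(\tau_2-\tau_1)}|y(\tau_1)|\big)=O\big(e^{\gamma(\tau_2-\tau_1)}|y(\tau_1)|\big).\tag{12}$$

It remains to find one such solution that touches both boundaries before leaving the shell. The Filippov solutions on $[0,T_f]$ from a compact connected set form a compact connected subset of $C([0,T_f];\mathbb R^n)$, provided that all of them extend to this interval [7, §7]. Apply this to the segment of the ray that lies in the shell.

The solutions that touch the inner boundary before leaving the shell form a closed nonempty subset. So do those that touch the outer boundary before leaving it. These two subsets cover all the solutions, so they intersect. For a solution in the intersection, either (11) or (12) gives $\Lambda=O(K^\gamma)$. ∎

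## 5 Main Result: the exact exponent for arbitrary order

To attain the bound, we apply different homogeneous feedbacks between nested ellipsoids, in the spirit of patchy feedback [4]. The size of the state then serves as a clock.

**Definition 3.** Fix $\hat C>1$. A *law* is a Lipschitz function $F$ that is positively homogeneous of degree one. A *certificate* for $F$ is a pair $(U,N)$ of positive definite quadratic forms such that $U\le\hat CV$ and, away from the origin,

$$U(\xi)'+F(\xi)^2<0\ \text{ in (5)},\qquad N(y)'<0\ \text{ in (3) with }\pi=0.\tag{13}$$

A *chain* is a finite sequence of laws in which any two consecutive laws share a certificate.

Conditions (13) are convex in the value of $F$, and they survive small uniform changes of $F$ on $S$. Integrating the first condition and using (6) shows that $V\le U$.

**Theorem 1.** *Let $n\ge1$, $\rho\in[0,n]$, $\Delta\ge0$, and $C>1$ with $C\ne C_n$. Then*

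$$\lim_{K\to\infty}\frac{\ln\Lambda(C,K)}{\ln K}=n-\rho+\lambda_n(C).$$

*Proof.* By Proposition 2, only the construction is needed. Fix $0<\gamma<n-\rho+\lambda_n(C)$. Choose $\hat C\in(1,C)$ with $\hat C\ne C_n$ and $\gamma<n-\rho+\lambda_n(\hat C)$.

Lemma 5 provides a linear law $f_0$ and a law $G$ with a common certificate $(\bar U,\bar N)$. It also provides open sets of directions $O_s,O_u\subset S$, a chain $\mathcal J$ that begins and ends with $G$, and a time $\tau_0$, with three properties:

1. On every arc of $G$ that begins in $O_s$ or ends in $O_u$, we have $(\ln\bar N(y))'\le-2\gamma$.
2. No arc of $G$ that begins in $O_s$ ends in $O_u$.
3. Applying the laws of $\mathcal J$ in order, each for any time at least $\tau_0$, maps $S\setminus O_u$ into $O_s$.

*The controller.* Form the chain

$$(F_1,\dots,F_\ell)=(f_0,G,\mathcal J,G,\mathcal J,\dots,\mathcal J,G,f_0),$$

with $p$ displayed copies of $G$, which we call *holds*. Let $(U_j,N_j)$ certify both $F_j$ and $F_{j+1}$. Next to a hold, and for $j=0$ and $j=\ell$, take $(\bar U,\bar N)$.

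Choose nested sublevel sets $\Omega_0\supset\dots\supset\Omega_\ell=\{\bar N\le1\}$ of the forms $N_j$. Apply $F_j$ on the *layer* $\Omega_{j-1}\setminus\Omega_j$. Outside $\Omega_0$ and inside $\Omega_\ell$, use the feedback of Lemma 3. At every ellipsoid both adjacent vector fields point strictly inwards, so solutions cross it once and without sliding.

Fix $\varepsilon\in(0,\frac12)$. Since $|y'|=O(|y|)$ in the layers, a wide layer takes a long time to cross. Choose the widths so that every complete crossing lasts at least $\tau_0$ and multiplies $V(\xi)$ by at most $\varepsilon$. This is possible because $U_j(\xi)$ decays exponentially.

Give each hold the radius ratio $e^L$, with $L$ large, and use scaled copies of one arrangement for $\mathcal J$. By homogeneity, each copy of $\mathcal J$ is crossed within a time $T_0$ independent of $L$ and $p$.

*Energy.* Let $x_0$ lie in a layer $j<\ell$. The energy spent in layers $j$ and $j+1$ is at most $U_j(x_0)\le\hat CV(x_0)$. On entering layer $j+1+i$ we have $V(\xi)\le\varepsilon^i\hat CV(x_0)$, where $\Omega_\ell$ counts as layer $\ell+1$.

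The energy spent in any layer is at most a fixed multiple of $V(\xi)$ at entry. For $\Omega_\ell$ this holds because both the feedback and the settling time are bounded there. The multiple does not depend on $\varepsilon$, $L$ or $p$. Hence, for small $\varepsilon$,

$$E(x_0)\le(\hat C+O(\varepsilon))V(x_0)\le CE^*(x_0).$$

The forms $E^*$ and $\bar N$ are comparable uniformly in $K\ge2$. So the controller is $C$-efficient over a range with $\ln\Lambda\ge pL-O(1)$.

*Settling time.* Call the crossing of a hold *fast* if it takes at most $L/\gamma$. A crossing that ends in $O_u$ is fast by property 1. If a crossing ends outside $O_u$, the next one begins in $O_s$ by property 3. That crossing is fast and again ends outside $O_u$, and the same holds for all later ones.

Thus at most one hold is not fast. The settling time is at most $p(T_0+L/\gamma)+T_1$, with $T_1$ independent of $p$.

*Disturbances.* The layers fill a bounded region, their laws are Lipschitz, and all crossings are transversal. By continuous dependence there is $\Delta_0\in(0,1]$ such that $|\pi|\le\Delta_0$ preserves the inward crossings and adds at most $1$ to the time spent in the layers. Lemma 3 covers the other two regions. Replacing $F$ by $sF(\cdot/s)$ raises the tolerated disturbance to $s\Delta_0$ without changing $C$, $\Lambda$ or the settling-time bound. So any $\Delta$ can be accommodated.

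Finally, take the largest $p$ with $p(T_0+L/\gamma)+T_1+1\le\ln K$. Then $F$ is admissible, and

$$\liminf_{K\to\infty}\frac{\ln\Lambda(C,K)}{\ln K}\ge\frac{L}{T_0+L/\gamma}.$$

Let $L\to\infty$, and then let $\gamma\uparrow n-\rho+\lambda_n(C)$. ∎

Expanding $B$ at zero and at infinity gives

$$\lambda_n(C)\sim n\sqrt{C-1}\quad(C\downarrow1),\qquad \lambda_n(C)\sim2n^2C\quad(C\to\infty).$$

The second relation shows that the constant $2n^2$ in Proposition 1 cannot be lowered. The first matters for $\rho=n$, which is used in [2] to avoid amplifying discontinuous terms. With that choice, the exponent tends to zero as $C\downarrow1$.

**Example 1.** For the double integrator, $\max_{[0,1]}|B|=7-4\sqrt3$, so

$$C_2=\frac12+\frac7{8\sqrt3}\approx1.00518.$$

At this value, $\lambda_2$ jumps from $0.366$ to $1.418$. For $\rho=2$, the exponent of Theorem 1 is about $0.31$ at $C=1.005$, $1.45$ at $C=1.006$, and $3.01$ at $C=1.1$.

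### 5.1 An exponential improvement with a frozen gain

The power law is due to the profile (2). Stopping the growth of a gain is a known device [11, 16], and a polynomial versus exponential contrast for accuracy bounds is noted in [1, Remark 8]. We show that an exponential range is compatible with any energy factor above one.

**Theorem 2.** *Let $n\ge1$, $\rho\in[0,n]$, $\Delta\ge0$, $T_c>0$ and $C>1$. There are $\chi>0$ and $\alpha>1/T_c$ with the following property. For all large $K$, some controller (1) with locally bounded $F$ and*

$$\kappa(t)=1/\max\{1-\alpha t,\,1/K\}$$

*makes the origin uniformly Lyapunov stable, reaches it by time $T_c$ from every initial state, and is $C$-efficient over a range $e^{\chi K}$.*

*Proof.* Choose $\alpha T_c>1$ so close to one that, in the time unit with $\alpha=1$, we have $V\le\hat CE^*$ for some $\hat C<C$.

Let $f(y)=-b^TPy$. The matrix $J_f=J-bb^TP$ satisfies $J_fW+WJ_f^T=-bb^T-gg^T$, so it is Hurwitz by controllability (cf. [9]). Let $N$ be a quadratic Lyapunov function for it. Set $F=f$ on $\{1<N<s^2\}$, and use Lemma 3 with drift $J$ elsewhere. Let $\Theta$ equal $\theta$, $\sqrt N$ and $s\theta$ on the inner, middle and outer regions, respectively. By the rescaling used above, we may assume that $\Delta$ is small.

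While the gain grows, $y$ obeys (3) for a $\tau$-time $\ln K$. The drift $-Dy$ commutes with the dilations of Lemma 3. Hence $\Theta'\le c_1\Theta$, with $c_1$ independent of $s$ and $K$.

Afterwards, $y'=Jy+b(F+\pi)$. Now $\Theta$ decreases, and the settling time is $O(1+\ln s)$. A $\tau$-time of at least $K(T_c-1)$ is available, so $s=e^{2\chi K}$ meets the deadline for small $\chi$ and large $K$. Uniform stability follows because $\Theta$ grows by at most $K^{c_1}$ in total and $1\le\kappa\le K$.

Now let $d=0$ and $\Theta(x_0)<sK^{-c_1}$. The solution stays in $\{N<s^2\}$, where $F-f$ is bounded independently of $s$ and $K$. Split $u$ into the response of the linear closed loop to $x_0$ and its response to this bounded input.

The first part is the minimum-energy input for horizon one until the gain freezes, so it spends at most $V(x_0)$ up to that moment. At that moment $|\xi|^2=O(V(x_0)/K)$, and its remaining energy is $O(|\xi|^2)$.

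The second part grows at most polynomially in $K$ before the gain freezes, and then evolves with the Hurwitz matrix $J_f$. Its energy is therefore at most $K^{c_2}$ for a constant $c_2$.

If in addition $V(x_0)\ge K^{c_2+1}$, the triangle inequality in $L^2$ gives $E(x_0)\le(1+o(1))V(x_0)\le CE^*(x_0)$. The resulting range is $sK^{-O(1)}\ge e^{\chi K}$. ∎

For $n=1$ and $\rho=0$, no profile with $1\le\kappa\le K$ gives faster than exponential growth. Indeed, $F$ alone is then an autonomous controller with deadline $KT_c$ that is $CK$-efficient on the same shell. Proposition 1 gives $\ln\Lambda\le2CK+L_1+\frac12\ln(CK)$.

## 6 Conclusion

For the redesign of [2] and $C\ne C_n$, the best range of $C$-efficient operation is $K^{n-\rho+\lambda_n(C)+o(1)}$. No auxiliary controller improves this exponent, whereas freezing the gain allows an exponential range.

The constructions are asymptotic, and their constants have not been optimized. We have not determined the exponent at $C=C_n$, or the best constant in Proposition 1 for a fixed $K$.

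## 7 Appendix

### 7.1 Auxiliary lemmas

Put $B_k(\lambda)=\prod_{j=k}^{n-1}\frac{\lambda-j}{\lambda+j+1}$, so that $B_0=B$.

**Lemma 1.**

*(a) If $\mu>-\frac12$ and $\omega\neq0$, then $|B_k(\mu+i\omega)|>|B_k(\mu)|$. Also, $|B_k(\lambda)|<1$ exactly when $\operatorname{Re}\lambda>-\frac12$, and $B$ increases from $0$ to $1$ on $[n-1,\infty)$.*

*(b) For $k\le n-2$, the function $\ln|B_k|$ has negative second derivative on $(k,k+1)$, and hence a unique maximizer $\lambda_k^*$ there. Moreover, $\lambda_0^*<\frac12$.*

*(c) For $k\le n-2$, we have $|B_k(\lambda_k^*)|\le|B(\lambda_0^*)|=\max_{[0,n-1]}|B|$.*

*Proof.* Part (a) holds factor by factor.

For (b), the second derivative is $\sum_j[(\lambda+j+1)^{-2}-(\lambda-j)^{-2}]<0$. In the first derivative of $\ln|B|$ at $\frac12$, the terms $1/\lambda$ and $1/(\lambda-1)$ cancel, and all others are negative.

Part (c) is trivial for $n=2$. For $n\ge3$, fix $s\in(0,1)$ and let $p_k=|B_k(k+s)|$. The ratio

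$$\frac{p_{k+1}}{p_k}=\frac{(2k+s+1)(2k+s+2)}{n^2-(k+s+1)^2}\qquad(k\le n-3)$$

increases with $k$, so $p_k\le\max\{p_0,p_{n-2}\}$. Furthermore,

$$p_{n-2}\le\frac1{4(2n-3)(2n-2)}\le\frac1{4n^2-1}=|B(\tfrac12)|.$$

This proves the inequality. The equality follows from $|B|\le|B_k|$. ∎

The next family is suggested by Sarason's interpolation theory [15]. We give a direct proof.

**Lemma 2.** *For $0\le k\le n-1$ and real $|\delta|<1$, let $f_{k,\delta}$ be the linear law whose exponents are $0,\dots,k-1$ and the $n-k$ roots of $B_k(\lambda)=\delta$.*

*(a) Its energy satisfies $\int_0^\infty w^2d\tau\le V(\xi(0))/(1-\delta^2)$.*

*(b) Let $k\le n-2$ and $\delta=sB_k(\lambda_k^*)$ with $s\in[0,1]$. Two of the roots satisfy $k\le\mu_-\le\lambda_k^*\le\mu_+\le k+1$, and all other roots have real part above $\mu_+$. These two roots are simple for $s<1$ and form a double root for $s=1$.*

*Proof.* (a) The closed loop (5) is stable by Lemma 1(a). The operator

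$$(\mathsf B_jw)(\tau)=w(\tau)-(2j+1)\int_\tau^\infty e^{(j+1/2)(\tau-s)}w(s)\,ds$$

is the restriction of an all-pass filter, hence a contraction on $L^2(0,\infty)$. It multiplies $e^{-(\lambda+1/2)\tau}$ by $(\lambda-j)/(\lambda+j+1)$.

If the exponents are distinct, (7) gives $\tilde w=\delta\,\mathsf B_0\cdots\mathsf B_{k-1}w$, mode by mode. By (6),

$$V(\xi(0))=\|w\|^2-\|\tilde w\|^2\ge(1-\delta^2)\|w\|^2.$$

The exponents are distinct for all but finitely many $\delta$, and continuity covers the remaining values.

(b) Lemma 1(b) gives $\mu_\pm$ and their multiplicities. For $s<1$, Lemma 1(a) excludes roots on the line $\operatorname{Re}\lambda=\lambda_k^*$. So exactly one root lies to its left, as at $s=0$, and this root is $\mu_-$. By continuity, all other roots have real part at least $\lambda_k^*$ for $s\le1$. On $[\lambda_k^*,\mu_+]$ we have $|B_k|\ge|\delta|$. A root with real part in this interval is therefore real and equals $\mu_+$. ∎

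The following is the implicit Lyapunov function construction of [13], with a relay term added.

**Lemma 3.** *Consider $y'=A_0y+b(F+\pi)$ with $A_0\in\{J,J-D\}$ and $|\pi|\le1$. Let $N$ be a strict quadratic Lyapunov function for some linear feedback with $\pi=0$, and let $s>1$. There is a locally bounded feedback on $\{N\le1\}\cup\{N\ge s^2\}$ that points strictly inwards at both ellipsoids and makes the origin stable. It brings the outer region to $\{N=s^2\}$, and the inner region to the origin, within a time independent of $s$. Its inner part does not depend on $s$.*

*Proof.* Pass to controller canonical form $z'=Jz+b(v+\pi)$, with $z=y$ if $A_0=J$. Write the linear feedback as $v=k^Tz$, and express $N$ in $z$.

Let $R=\operatorname{diag}(1,1+\nu,\dots,1+(n-1)\nu)$, with $|\nu|<1/n$ so small that $\nabla N(z)Rz>0$ for $z\ne0$. Take $\nu<0$ in the inner region and $\nu>0$ in the outer one. Define $\theta(z)$ by $N(\theta^{-R}z)=1$ and $N(\theta^{-R}z)=s^2$, respectively, and set

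$$v=\theta^{1+\nu n}k^T\theta^{-R}z-\operatorname{sign}(\partial\theta/\partial z_n).$$

The relay dominates $\pi$. With $\hat z=\theta^{-R}z$, implicit differentiation gives

$$\theta'\le\theta^{1+\nu}\,\frac{\nabla N(\hat z)(J+bk^T)\hat z}{\nabla N(\hat z)R\hat z}\le-\varepsilon\theta^{1+\nu},$$

with $\varepsilon>0$ independent of $s$. Since $\theta=1$ on both ellipsoids, the claims follow. ∎

### 7.2 Steering the direction of the state

Every law induces a flow on $S$ through $y/|y|=\xi/|\xi|$. We use a standard fact about attractor–repeller pairs [6].

**Lemma 4.** *Let $H$ and $R$ be disjoint compact invariant sets of a flow on $S$. Suppose that every other orbit tends to $H$ in forward time and to $R$ in backward time. Then $H$ uniformly attracts every compact set disjoint from $R$.*

*Proof.* Suppose not. Then there are an open neighbourhood $O$ of $H$ with $\bar O\cap R=\emptyset$, points $x_i\to x\notin R$, and times $\tau_i\to\infty$ at which the orbit of $x_i$ is outside $O$.

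The orbit of $x$ tends to $H$. So the orbit of $x_i$ passes within $o(1)$ of $H$ before time $\tau_i$, and then reaches $\partial O$ at a first point $z_i$. The time between these two events tends to infinity, because $H$ is invariant. A limit point of the $z_i$ lies in $\partial O$ and has its backward orbit in $\bar O$, a contradiction. ∎

**Lemma 5.** *Let $\hat C>1$, $\hat C\ne C_n$ and $0<\gamma<n-\rho+\lambda_n(\hat C)$. Then there exist $f_0$, $G$, $(\bar U,\bar N)$, $O_s$, $O_u$, $\mathcal J$ and $\tau_0$ as described in the proof of Theorem 1.*

*Proof.* A linear law $f$ is certified if its exponents have positive real parts and its energy form satisfies $E_f<\hat CV$. Indeed, take Lyapunov forms $N$ for (3) and $Y$ for (5). Set $U=sE_f+\varepsilon Y$, where $s\ge1$, $sE_f<\hat CV$ and $\varepsilon$ is small.

Suppose that $n=1$ or $\hat C<C_n$. Take $f_0=G=f_{0,B(\mu)}$, with $\mu$ slightly below $\lambda_n(\hat C)$. By Lemma 2 this law is certified, and all its exponents have real part at least $\mu$. Choose $\bar N$ with $(\ln\bar N)'\le-2\gamma$, and set $O_s=S$, $O_u=\emptyset$ and $\mathcal J=(G)$.

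From now on, let $n\ge2$ and $\hat C>C_n$.

*Step 1: certified paths.* Choose $n-1<\mu_s<\mu_u<\lambda_n(\hat C)$ with $\gamma<n-\rho+\mu_s$. By Lemma 1, there is $\tilde C\in(1,\hat C)$ such that $\tilde C(1-B^2)>1$ on $[0,\mu_u]$.

Add a small $\varepsilon_0>0$ to all exponents of the laws in Lemma 2(b). By Lemmas 1(c) and 2(a) and compactness, all the shifted laws are certified. Each of the $n-1$ paths now starts at the law $f_0$ with exponents $\varepsilon_0,\dots,n-1+\varepsilon_0$. Since $E_{f_0}\to V$ as $\varepsilon_0\to0$, we may take a certificate $(\bar U,\bar N)$ for $f_0$ with $\bar U\ge\tilde CV$.

*Step 2: transport.* Say that a chain *compresses* a compact set $X\subset S$ to a compact set $Y$ if the following holds. For every neighbourhood $O$ of $Y$, some neighbourhood of $X$ is mapped into $O$ whenever each law of the chain is applied for a sufficiently long time. Compression is transitive under concatenation.

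Consider a continuous path of certified laws $F_s$, $s\in[0,1]$, and continuously varying compact sets $X_s$. Suppose that under $F_s$ the set $X_s$ uniformly attracts its neighbourhood of some radius independent of $s$. Then a fine sampling of the path is a chain that compresses $X_0$ to $X_1$. We call this *transport*.

Now take a linear law with a simple real exponent $\mu$, such that $k$ exponents have smaller real part and all the others have larger real part. Let $E_-$ and $E_+$ be the spectral subspaces of these two groups. For a sign $\sigma$, set

$$H_k^\sigma=S\cap(E_-+\sigma\mathbb R_+m(\mu)),\qquad R_k^\sigma=S\cap(E_+-\sigma\mathbb R_+m(\mu)).$$

The modal decomposition shows that this pair satisfies Lemma 4. Hence the hemisphere $H_k^\sigma$ can be transported along any certified path of linear laws that preserves the splitting.

*Step 3: lowering the dimension.* For $k\le n-2$, we build a chain from $f_0$ to $f_0$ that compresses $H_{k+1}^{-\sigma}(f_0)$ to $H_k^\sigma(f_0)$. The idea is the cancellation of critical points in Morse theory [10].

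Let $f_*$ be the end of the $k$-th path. It has a double exponent $\mu_*$. Let $E_-$ and $E_+$ be the spectral subspaces of the exponents with smaller and larger real parts. Write $w=f_*(\xi)+v$, and multiply state and input by $e^{(\mu_*+1/2)\tau}$, which does not affect directions. The quotient by $E_-\oplus E_+$ is controllable and nilpotent, so it has linear coordinates with $\zeta_1'=\zeta_2$ and $\zeta_2'=v$.

For small $\varepsilon$, the law $f_\varepsilon=f_*+\varepsilon^2\zeta_1$ splits $\mu_*$ into $\mu_*\pm\varepsilon$ and keeps $E_\pm$. It is joined to $f_0$ by a certified path that preserves the splittings for both $k$ and $k+1$. To obtain this path, follow the $k$-th path almost to $f_*$. Then interpolate linearly the two real exponents and the remaining factor of the characteristic polynomial.

Let $\mathcal H$ be the closed half-space bounded by $\{\zeta_1=0\}$ that contains $\sigma m(\mu_*)$. For small $\varepsilon$, its interior contains $\sigma m(\mu_*\pm\varepsilon)$. Define

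$$F_\varepsilon=f_*\pm\varepsilon^2|\zeta_1|,$$

with the sign for which $F_\varepsilon=f_\varepsilon$ on $\mathcal H$. For small $\varepsilon$, both laws inherit a certificate of $f_*$.

We claim that under $F_\varepsilon$, the sets $H=H_k^\sigma(f_\varepsilon)$ and $R=R_{k+1}^{-\sigma}(f_\varepsilon)$ satisfy Lemma 4. They are disjoint, and they are invariant because they lie in $\mathcal H$.

Outside $\mathcal H$ we have $\zeta_1''=-\varepsilon^2\zeta_1$, so an excursion lasts $\pi/\varepsilon$. Inside we have $\zeta_1''=\varepsilon^2\zeta_1$, so a solution that enters $\mathcal H$ never leaves it. Every solution therefore lies in $\mathcal H$ and follows $f_\varepsilon$ for all large $|\tau|$.

For large positive $\tau$, its coordinate along $\sigma m(\mu_*-\varepsilon)$ must be nonnegative. If this coordinate is positive, or the $E_-$ component is nonzero, the direction tends to $H$. Otherwise it lies in $R$. The argument in backward time is symmetric, which proves the claim.

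Since $H_{k+1}^{-\sigma}(f_\varepsilon)$ is disjoint from $R$, the law $F_\varepsilon$ compresses it to $H_k^\sigma(f_\varepsilon)$. The required chain consists of transport from $f_0$ to $f_\varepsilon$, the law $F_\varepsilon$, and transport back.

Write $[\mu]=\{\pm m(\mu)/|m(\mu)|\}$. The law $f_0$ compresses every compact subset of $S\setminus[n-1+\varepsilon_0]$ to $H_{n-1}^+(f_0)$. Concatenating the chains above for $k=n-2,\dots,0$ gives one chain $\mathcal A$ that compresses every such set to $[\varepsilon_0]$.

*Step 4: reaching the fast directions.* Move a pair $(\mu,\nu)$ along the segment from $(\varepsilon_0,n-1+\varepsilon_0)$ to $(\mu_s,\mu_u)$. Throughout, $\mu<\nu$, so $[\mu]$ and $[\nu]$ stay apart. For a small angle $\vartheta$, define a law $G_{\mu,\nu}$ as follows:

- Within angle $\vartheta$ of $[\mu]$, use the linear law with exponents $\mu,\mu+\frac12,\dots,\mu+\frac12$.
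- Within angle $\vartheta$ of $[\nu]$, use the linear law with exponents $\nu,\nu-\frac12,\dots,\nu-\frac12$.
- Beyond angle $2\vartheta$ from both, use $f_0$. In between, use convex combinations with Lipschitz weights that depend only on the direction.

At $\xi=\pm m(\mu)$ the first linear law gives $w=\pm1$. By (7),

$$\bar U'+w^2=1-(2\mu+1)\bar U(m(\mu))\le1-\tilde C(1-B(\mu)^2)<0.$$

In the same direction, $(\ln\bar N(y))'=-2(n-\rho+\mu)<0$. The corresponding statements hold at $[\nu]$. By continuity, compactness and convexity, $(\bar U,\bar N)$ certifies all the laws $G_{\mu,\nu}$ when $\vartheta$ is small.

Let $G=G_{\mu_s,\mu_u}$. Reduce $\vartheta$ so that, under $G$, we have $(\ln\bar N)'\le-2\gamma$ within angle $\vartheta$ of $[\mu_s]\cup[\mu_u]$.

The local linear laws form compact families with a fixed spectral gap. Hence there is $\vartheta_1>0$ such that directions within $\vartheta_1$ of $[\mu]$ stay within $\vartheta$ of it and converge to it uniformly. The same holds for $[\nu]$ in backward time.

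Let $O_s$ and $O_u$ be the open $\vartheta_1$-neighbourhoods of $[\mu_s]$ and $[\mu_u]$. Then properties 1 and 2 hold. By transport, a fine sampling $\mathcal T$ of the laws $G_{\mu,\nu}$ compresses $[\varepsilon_0]$ to $[\mu_s]$. With all flows reversed, it compresses $[n-1+\varepsilon_0]$ to $[\mu_u]$.

*Step 5: assembling $\mathcal J$.* Let $\mathcal J$ consist of $\mathcal T$ in reverse order, then $\mathcal A$, then $\mathcal T$. At the two joins, $(\bar U,\bar N)$ is a common certificate.

By the last statement of Step 4, there is an open set $O\supset[n-1+\varepsilon_0]$ such that, for long application times, every solution that finishes the first part in $O$ started in $O_u$. So the first part maps $S\setminus O_u$ into the compact set $S\setminus O$. The other two parts compress this set to $[\mu_s]$. This gives property 3. ∎
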